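# Linear Depth and Cubic Work for Riemannian Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian diffusion models generate data on a manifold by reversing its heat flow. Xu et al. (2026) proved that polynomially many evaluations of an $L_2$-accurate score suffice on compact manifolds of bounded geometry, and asked how far the polynomial can be lowered. In Euclidean space, $\widetilde O(d)$ evaluations suffice, and only $\widetilde O(\sqrt d)$ when the scores are very accurate. We show that both rates fail on manifolds, and we find the optimal costs at fixed accuracy. On $d$-dimensional manifolds with polylogarithmic geometry bounds and spectral gap at least $\lambda$, sampling takes $\widetilde\Theta(d)$ sequential rounds, $\widetilde\Theta(d^3/\lambda)$ score evaluations, and a noising horizon of $\widetilde\Theta(d/\lambda)$. The lower bounds hold for every algorithm, even one that knows the manifold and has unlimited computation. The bound on rounds holds even for a point mass and superpolynomially accurate scores. A single sampler attains all three bounds. The proofs use an explicit warped product on which Brownian motion is delayed for a long time, forgetting some of its coordinates one by one and others all at once.

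## 1 Introduction

A diffusion model on a compact Riemannian manifold $\mathcal M$ has two parts (De Bortoli et al., 2022).

1. A *forward* process runs Brownian motion from the data distribution $p_0$ until its law $p_t$ is nearly uniform.
2. A *reverse* process turns a uniform point into a sample, using an estimate $\hat s_t$ of the score $\nabla\log p_t$.

Each evaluation of $\hat s_t$ is a call to a neural network. The total number of calls is the *work* of the sampler. The number of sequential batches of calls is its *depth*. The largest noise level used is its *horizon*.

In Euclidean space, $\widetilde O(d)$ calls suffice at fixed accuracy (Benton et al., 2024). For very accurate scores the optimal number is $\widetilde\Theta(\sqrt d)$ (Xun and Price, 2026; Chen et al., 2026; Wang and Zhang, 2026).

On manifolds, Xu et al. (2026) obtain total variation (TV) error $\varepsilon+O(\varepsilon_{\mathsf{score}})$ with

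$$\frac{\operatorname{poly}(d,K,\delta^{-1})}{\lambda_1^2\varepsilon^2}$$

calls and horizon $\widetilde O((d+K)/\lambda_1)$. Here $K$ bounds the geometry, $\delta$ is the early-stopping time, and $\lambda_1$ is the spectral gap. They leave the degree of the polynomial open and suggest importing the sharper Euclidean techniques. This leads to the question we study.

> *Can the Euclidean rates be recovered under bounded geometry and a spectral gap? If not, what replaces them?*

### 1.1 Our contribution

We construct manifolds satisfying the assumptions of Xu et al. (2026), with polylogarithmic $K$ and $\lambda_1\ge\lambda$, on which the following hold.

- **Depth.** Every sampler with polynomial batch size needs $\widetilde\Omega(d)$ rounds. This is so even if $\lambda_1\ge1$, the data is a point mass, and the score error is $d^{-\log d}$ (Theorem 1). Thus neither the Euclidean $\sqrt d$ rate nor adaptation to intrinsic dimension extends to this setting.
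- **Work and horizon.** At fixed accuracy, every sampler needs $\widetilde\Omega(d^3/\lambda)$ calls. Unless its horizon is $\widetilde\Omega(d/\lambda)$, it needs $2^{\widetilde\Omega(d)}$ calls (Theorem 2).

One sampler matches all three bounds up to logarithmic factors, on every manifold in the class (Theorem 3).

| Work | Structure | Score error | Score evaluations | Rounds |
|---|---|---|---|---|
| Benton et al. (2024) | Euclidean | small constant | $\widetilde O(d)$ | $\widetilde O(d)$ |
| Xun and Price (2026); Chen et al. (2026); Wang and Zhang (2026) | Euclidean | small inverse polynomial | $\widetilde\Theta(\sqrt d)$ | $\widetilde O(\sqrt d)$ |
| Xu et al. (2026) | Manifold | small constant | $\operatorname{poly}(d)/\lambda^2$ | $\operatorname{poly}(d)/\lambda^2$ |
| This work | Manifold | small inverse polynomial | $\widetilde\Omega(d)$ | $\widetilde\Theta(d)$ |
| This work | Manifold | small constant | $\widetilde\Theta(d^3/\lambda)$ | $\widetilde\Theta(d)$ |

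*Table 1. Costs at fixed TV accuracy and fixed $\delta$. In the manifold rows, $K$ is polylogarithmic and $\lambda_1\ge\lambda$, with $\lambda\le1$.*

**Techniques.** The lower bounds have three ingredients.

1. A *slow zone* holds Brownian motion for time about $d/\lambda$, while the diameter stays bounded and the spectral gap stays above $\lambda$.
2. Inside this zone, the coordinates of a flat torus start to diffuse one after another. A sampler must recover them in the opposite order, which forces linear depth.
3. On leaving the zone, a spherical coordinate loses about $d$ bits in time about $1/d$. Each bit is visible for a fraction about $\lambda/d^3$ of the horizon, which forces cubic work.

### 1.2 Related works

**Lower bounds for Euclidean diffusion models.** Xun and Price (2026) introduced the random codebook of unknown size that we use in Theorem 2. Chen et al. (2026) and Wang and Zhang (2026) determined the trade-off between work and score accuracy, which ends at $\widetilde\Theta(d)$. They too hide a small fraction of the mass and sum over dyadic codebook sizes. Kou and Wang (2026) prove lower bounds on rounds, including a linear one for anisotropic boxes without Gaussian smoothing. For smoothed Euclidean targets with bounded second moment and accurate scores, a linear bound is ruled out by Chen et al. (2026).

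**Oracle complexity and geometry.** The round-by-round argument for Theorem 1 follows a pattern from parallel optimization (Nemirovski, 1994). Curvature is known to obstruct acceleration in geodesically convex optimization (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022). Those examples use large domains, whereas ours have bounded diameter. Realizing a weight through a warped sphere factor is standard (Lott, 2003). Our torus comes from the greedy lattice construction of Rogers (1950).

**Samplers.** Theorem 3 combines known ideas, and its role is to show that the lower bounds are tight. It uses the discretization argument of Benton et al. (2024) and the Itô formula for the manifold score in Xu et al. (2026). It also uses rejection sampling on path space (Beskos and Roberts, 2005; Chen and Huang, 2013), run speculatively in the spirit of Anari et al. (2025).

## 2 Backgrounds

### 2.1 Geometry and notation

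Let $(\mathcal M,g)$ be a connected compact manifold of dimension $d\ge2$ without boundary. We write $\rho$ for its distance, $\mu$ for its Riemannian volume, and $\Delta$ for its Laplace–Beltrami operator. The first positive eigenvalue of $-\Delta$ is $\lambda_1$.

Norms of curvature tensors are operator norms, that is, suprema over unit vector arguments. Thus $\|\mathrm{Rm}\|\le K$ bounds sectional curvatures by $K$ and Ricci curvatures by $\kappa:=dK$.

We use $\mathsf{TV}(p,q)=\sup_A|p(A)-q(A)|$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.2 Heat flow and score queries

Let $P_t=e^{t\Delta/2}$, with kernel $H_t(x,x')$, and let $p_t=P_tp_0$. Densities are taken with respect to $\mu$. The target is $p_\delta$, where $0<\delta\le1$.

An *input* is a distribution $p_0$ together with a measurable family of vector fields $(\hat s_t)_{t\ge\delta}$. Its error at time $t$ is

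$$\mathrm{err}(t)=\int\|\hat s_t-\nabla\log p_t\|^2\,p_t\,d\mu .$$

A *sampler* is a randomized algorithm that knows $(\mathcal M,g)$ and all parameters. It learns about the input only through queries $(t,x)\mapsto\hat s_t(x)$, with any $t\ge\delta$ and $x\in\mathcal M$. A *round* is a batch of queries chosen before any of their replies is seen. All other computation is free, including the simulation of Brownian motion.

## 3 Main Result

The geometric assumption is that of Xu et al. (2026), including their volume normalization.

**Assumption 1 (Bounded geometry).** We have $\mu(\mathcal M)=1$. For some $K\ge1$, the injectivity radius is at least $1/K$ and

$$\max\{\operatorname{Diam}(\mathcal M),\|\mathrm{Rm}\|_\infty,\|\nabla\mathrm{Rm}\|_\infty,\|\nabla^2\mathrm{Rm}\|_\infty\}\le K .$$

**Assumption 2 (Admissible input).**

- **(B1)** There is a nonincreasing function $e$ with $\mathrm{err}(t)\le e(t)$ for $t\ge\delta$ and $\int_\delta^\infty e(t)\,dt\le\varepsilon_{\mathsf{score}}^2$.
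- **(B2)** Pointwise, $\|\hat s_t\|\le(dK)^{C_0}(\|\nabla\log p_t\|+t^{-1})$, where $C_0$ is a sufficiently large universal constant.

Condition (B2) is their condition (A3). Condition (B1) implies their score assumption

$$\sum_{j=1}^N(t_j-t_{j-1})\,\mathrm{err}(t_j)\le\varepsilon_{\mathsf{score}}^2 \tag{1}$$

on *every* grid $\delta=t_0<\dots<t_N$. Hence no choice of schedule avoids our lower bounds.

In the lower bounds, $d$ exceeds a universal constant, $\lambda,\delta,\varepsilon_{\mathsf{score}}\in(0,1]$, and $\ell$ is any number with

$$\log\frac{d}{\lambda\,\delta\,\varepsilon_{\mathsf{score}}}\le\ell\le d^{1/5}. \tag{2}$$

The main case is $\ell=O(\log d)$.

**Theorem 1 (Linear depth).** *Assume (2) with $\lambda=1$. There is a $d$-dimensional manifold satisfying Assumption 1 with $K=C\ell^4$ and $\lambda_1\ge1$ on which the following holds. For every sampler that uses at most $d/(8\ell^4)$ rounds of at most $e^\ell$ queries each, there is an admissible input, with $p_0$ a point mass, such that*

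$$\mathsf{TV}(p_\delta,\mathsf{Law}(\text{output}))\ge0.99 .$$

**Theorem 2 (Cubic work and long horizon).** *Assume (2), and let $\varepsilon_{\mathsf{score}}\le\varepsilon\le1/8$. There is a $d$-dimensional manifold satisfying Assumption 1 with $K=C\ell^4$ and $\lambda_1\ge\lambda$ on which the following holds. Suppose a sampler has TV error at most $\varepsilon$ on every admissible input with smooth density $p_0\ge1/2$. Let $Q$ be its expected number of queries on the uniform distribution with exact scores. Then*

$$Q\ge c\,\frac{\varepsilon_{\mathsf{score}}^2}{\varepsilon}\cdot\frac{d^3}{\lambda\,\ell^{12}} .$$

*If the sampler only queries times $t\le d/(500\lambda\ell^2)$, then $Q\ge\varepsilon\,2^{d/\ell^2}$.*

We now describe the matching sampler. Let $\mathcal H=Cd\log(dK/\delta)$, with $C$ large enough that $\sup H_{\delta/2}\le e^{\mathcal H}$ (Lemma 7). Set

$$\xi=\frac{\varepsilon^2}{80\mathcal H},\qquad E=\frac{24\mathcal H}{\varepsilon},\qquad t_0=\delta,\qquad t_j=t_{j-1}+\xi\min\{t_{j-1},\kappa^{-1}\}. \tag{3}$$

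Let $T=t_N$ be the first grid point above $\delta+\lambda^{-1}(\mathcal H+2\log(2/\varepsilon))$, and let $B=\lceil N/E\rceil$.

For a path $Y$ running from time $T$ down to $\delta$, define the *frozen drift* on $(t_{j-1},t_j]$ as the stochastic parallel transport of $\hat s_{t_j}(Y_{t_j})$ along $Y$. It is switched off once the time integral of its squared norm reaches $E$.

> **Algorithm 1 (Speculative reverse diffusion).**
>
> 1. Draw $Y_T\sim\mu$ and query $\hat s_T(Y_T)$.
> 2. Propose a driftless Brownian continuation of the path through the next $B$ grid times, or down to $\delta$ if fewer remain. Query the proposed grid points in one round.
> 3. Along the proposal, compute the Girsanov density $Z$ of the frozen drift, starting from $Z=1$. Cut the proposal when $Z$ first leaves $(1/2,2)$, if it does.
> 4. Append this piece with probability $Z_{\rm end}/2$, and otherwise discard it.
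> 5. Repeat steps 2–4 until time $\delta$ is reached. Return $Y_\delta$.

**Theorem 3 (Matching upper bound).** *Let $\varepsilon,\lambda\in(0,1]$. Suppose that Assumption 1 holds, that $\lambda_1\ge\lambda$, and that the estimates are bounded and satisfy (1) on the grid (3). Then Algorithm 1 has TV error at most $\varepsilon+\varepsilon_{\mathsf{score}}$. Its expected depth, expected work and horizon are, respectively,*

$$O\Big(\frac{d\log(dK/\delta)}{\varepsilon}\Big),\qquad\widetilde O\Big(\frac{Kd^3}{\lambda\varepsilon^2}\Big),\qquad\widetilde O\Big(\frac d\lambda\Big),$$

*where $\widetilde O$ hides powers of $\log(dK/(\delta\varepsilon))$.*

**Iteration complexity.** Suppose an algorithm guarantees error $\varepsilon+C\varepsilon_{\mathsf{score}}$ using $d^a\lambda_1^{-b}\operatorname{poly}(K,\delta^{-1},\varepsilon^{-1})$ evaluations, with $b\ge0$. Apply Theorem 2 with constant $\delta,\varepsilon,\varepsilon_{\mathsf{score}}$. Taking $\lambda=1$ gives $a\ge3$, and taking $\lambda$ to be a large negative power of $d$ gives $b\ge1$. The three factors of $d$ come from the Ricci bound $\kappa$, the entropy bound $\mathcal H$, and the horizon $T$. In contrast, the optimal depth does not depend on the spectral gap.

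**Size of the geometry bound.** No example can have bounded $K$ as $d\to\infty$. Unit volume and Bishop's inequality give $\sinh(K^{3/2})\ge c\sqrt{dK}$, so $K\ge c(\log d)^{2/3}$.

**Possible improvements.** The bounds match only at fixed accuracy and up to logarithmic factors. Theorem 3 counts score evaluations, and does not bound the cost of simulating Brownian paths. The hard score estimates may be discontinuous, which the assumptions of Xu et al. (2026) allow.

## 4 Proof Outline

In the lower bounds, a quantity is *negligible* if it is at most $Ce^{-c\ell^2}$. Multiplication by $e^{C\ell}$ preserves this property. For large $d$, a negligible quantity is smaller than any fixed power of $\lambda\delta\varepsilon_{\mathsf{score}}/d$.

**Step I. Constructing the manifold.** Set

$$n=\lfloor d/\ell^2\rfloor,\quad L=\lfloor d/\ell^4\rfloor,\quad m=d-2-n-L,\quad T_0=\frac n{250\lambda},\quad T_1=\frac{d\ell^2}{\lambda}.$$

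For a parameter $\gamma\in[1,\log d]$, put $k=\gamma m$ and $R_0=\sqrt{4kT_0}$. Then $k\ge d/2$ and $L\le R_0\le e^{2\ell}$.

Lemma 9 provides an integer $q\le2\sqrt L$ and a lattice $\mathbb Z^L\subseteq\Lambda\subseteq q^{-1}\mathbb Z^L$ with minimum distance at least $1$ and covering radius at most $3$. Our manifold is

$$\mathcal M=\mathbb T^2\times\mathbb S^n\times(\mathbb R^L/\Lambda)\times\mathbb S^m ,$$

with coordinates $(r,\varphi,y,v,z)$, where $r,\varphi\in(-\pi,\pi]$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-3/2,3/2)$. Put $\omega=1/(4L)$ and $\varphi_j=\pi/2-j\omega$. For $1\le i\le L$, choose a smooth $\psi_i$ with values in $[0,1]$ that equals $1$ on $[\varphi_i,\varphi_{-1}]$, vanishes outside $(\varphi_{i+1},\varphi_{-2})$, and has $|\psi_i^{(j)}|\le CL^j$ for $j\le4$. Define

$$R=R_0^{\,\chi(r)\chi(6\varphi/\pi-3)},\qquad a_i=e^{10\ell\chi(2r)\psi_i(\varphi)},\qquad b=e^{\gamma(2+\cos r+\cos\varphi)}\Big(R^{n-1}\prod_i a_i\Big)^{-1/m},$$

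and

$$g=dr^2+R^2(d\varphi^2+g_{\mathbb S^n})+\sum_{i=1}^La_i^2\,dv_i^2+b^2g_{\mathbb S^m}. \tag{4}$$

The *slow zone* is $\{|r|\le1,\ \pi/3\le\varphi\le2\pi/3\}$, where $R=R_0$. We have $R=1$ unless $|r|<3/2$ and $\pi/4<\varphi<3\pi/4$. The coordinate $r$ gives a short route out of the slow zone, which keeps the diameter bounded. Brownian motion almost never takes this route.

The factor $b$ makes the volume density equal to $R^2e^{k(2+\cos r+\cos\varphi)}$. Consequently,

$$\Delta=\partial_r^2+(2\partial_r\log R-k\sin r)\partial_r+\frac{\partial_\varphi^2-k\sin\varphi\,\partial_\varphi+\Delta_y}{R^2}+\sum_i\frac{\partial_{v_i}^2}{a_i^2}+\frac{\Delta_z}{b^2}. \tag{5}$$

**Lemma 1.** *For some $\gamma\in[1,\log d]$, the metric (4) satisfies Assumption 1 with $K=C\ell^4$, has diameter at most $22$, and has $\lambda_1\ge\lambda$.*

We fix this $\gamma$.

**Step II. Following Brownian motion through the slow zone.** The *circle diffusion* is the solution of $dX=-\frac k2\sin X\,ds+dW$. Its stationary law is $\pi_k\propto e^{k\cos x}dx$.

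Let $\bar r$ and $\Phi$ be circle diffusions started at $0$ and $\pi/2$, and let $\Xi$ be a Brownian motion on $\mathbb S^n$, all independent. Define $s(t)$ by $t=\int_0^{s(t)}R(0,\Phi_s)^2ds$. By (5), Brownian motion on $\mathcal M$ started at $r=0$, $\varphi=\pi/2$ can be constructed so that

$$(r,\varphi,y)(t)=(\bar r_t,\Phi_{s(t)},\Xi_{s(t)})\quad\text{until }|\bar r|\text{ reaches }1 .$$

Let $\tau$ be the first time $\Phi$ hits $1/2$, and define $\sigma$ by $s(\sigma)=\tau$. Let $\mathcal G_0$ be the event that $\Phi$ stays in $[1/2,2\pi/3]$ up to time $\tau$ and

$$\frac k{10}(s'-s)-\frac\omega5\le\Phi_s-\Phi_{s'}\le\frac{3k}5(s'-s)+\frac\omega5,\qquad0\le s\le s'\le\tau. \tag{6}$$

Let $\mathcal G\subseteq\mathcal G_0$ be the event that, in addition, $|\bar r|<1/2$ on $[0,3T_1]$ and $|\Phi|<3/4$ on $[\tau,\tau+3T_1]$.

**Lemma 2.** *The probability of $\mathcal G^c$ is negligible. On $\mathcal G_0$ we have $\tau\le11/k$ and $\sigma>3T_0$. On $\mathcal G$, the following hold up to time $3T_1$, for $1\le j\le L+2$.*

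*(a) If $t\ge\sigma$, then $s(t)=\tau+t-\sigma$.*

*(b) Always $\varphi(t)<\varphi_{-1}$. If $\varphi(t)\ge\varphi_j$, then $\varphi(t')>\varphi_{j+1}$ for all $t'\le t$.*

*(c) Every passage of $\varphi$ from $\varphi_{j-1}$ to $\varphi_j$ takes time at least $T_0/L\ge c\ell^2$.*

**Step III. Hiding one coordinate per stage.** For $\theta\in[0,1)^L$, let $p_0^\theta$ be the point mass at $(0,\pi/2,y_0,\theta+\Lambda,z_0)$, where $y_0,z_0$ are fixed.

The *stage* of a point is the number of $j\in\{1,\dots,L+2\}$ with $\varphi<\varphi_j$. A point *matches* $\theta_i$ if $q(v_i-\theta_i)$ is within $e^{-3\ell}$ of an integer. This is well defined because $q\Lambda\subseteq\mathbb Z^L$.

Let $\bar p_t^{\,j}$ be the average of $p_t^\theta$ over $\theta_1,\dots,\theta_{j-2}\in[0,1)$, with no averaging if $j\le2$. At a point $x$ of stage $j$, define

$$\hat s^\theta_t(x)=\begin{cases}\nabla\log\bar p_t^{\,j}(x),&\text{if }t\le T_1\text{ and }x\text{ matches }\theta_i\text{ for all }j+2\le i\le L,\\0,&\text{otherwise.}\end{cases} \tag{7}$$

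This reply depends only on the $\theta_i$ with $i\ge j-1$. It vanishes unless the query already matches all but three of them.

**Lemma 3.** *Let $\lambda=1$. Every input $(p_0^\theta,\hat s^\theta)$ is admissible. A sample from $p_\delta^\theta$ matches $\theta_1$ except with negligible probability.*

**Step IV. Releasing a codebook slowly.** For $\eta\in\mathbb S^n$, let $h_t^\eta$ be the density at time $t$ of Brownian motion started at $(r,\varphi,y)=(0,\pi/2,\eta)$ with $(v,z)$ uniform. Put

$$u_t^\eta=\frac1{T_0}\int_{T_0}^{2T_0}h^\eta_{t+s}\,ds,\qquad\mathrm{Cap}(\eta)=\{y:\langle y,\eta\rangle\ge0.98\}.$$

The function $u_t^\eta$ is a smooth solution of the heat equation for $t\ge0$. The next lemma says that almost all of its mass is either still in the cap or already uniform.

**Lemma 4.** *For $0\le t\le T_1$, there are a number $M_t\in[0,1]$ and a rotation-invariant kernel $F_t(\eta,y)\ge0$ such that*

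$$\int_{\{y\notin\mathrm{Cap}(\eta)\}}|u_t^\eta-M_t-F_t(\eta,y)|\,d\mu\ \text{ is negligible},\qquad\mathbb E_\eta F_t(\eta,y)\le\frac{\ell^2}{nT_0},$$

*where $\mathbb E_\eta$ averages over uniform $\eta$. For $t\le T_0$, both $M_t$ and $F_t$ vanish.*

Draw $J$ uniformly from $\{2,4,\dots,2^n\}$, and then a codebook $\mathcal C=(\eta_1,\dots,\eta_J)$ of independent uniform points. Let $u_t^{\mathcal C}$ and $F_t^{\mathcal C}$ be the averages of $u_t^{\eta_i}$ and $F_t(\eta_i,\cdot)$ over $i$. Let $U_{\mathcal C}\subseteq\mathcal M$ be the set where $y\in\bigcup_i\mathrm{Cap}(\eta_i)$. Set

$$\alpha=4\varepsilon,\qquad\beta=\frac{\varepsilon_{\mathsf{score}}^2T_0}{64\alpha^2T_1},\qquad\bar F_{t,J}=\mathbb E_\eta\big[F_t(\eta,y)\mathbf 1\{F_t(\eta,y)\le J\beta\}\big].$$

Here $e^{-C\ell}\le\beta\le1$, and $\bar F_{t,J}$ does not depend on $y$. The *visible set* is

$$V_t=U_{\mathcal C}\cup\{|F_t^{\mathcal C}-\bar F_{t,J}|>\beta\}\quad(t\le T_1),\qquad V_t=\emptyset\quad(t>T_1).$$

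The hard input is

$$p_t=1-\alpha+\alpha u_t^{\mathcal C},\qquad\hat s_t=\mathbf 1_{V_t}\nabla\log p_t . \tag{8}$$

**Lemma 5.** *For every codebook, the input (8) is admissible and $p_\delta(U_{\mathcal C})\ge7\varepsilon/2$. For every fixed $(t,x)$,*

$$\mathbb P_{\mathcal C}(x\in V_t)\le C\,\frac{\varepsilon^2}{\varepsilon_{\mathsf{score}}^2}\cdot\frac{\lambda\ell^{12}}{d^3}.$$

*For $t\le T_0$, this probability is at most $2^{-n}$.*

**Step V. Controlling the frozen drift.** Let $Y$ be the true reverse process, indexed so that $Y_t\sim p_t$. Let $S_t\in\mathbb R^d$ be the vector $\nabla\log p_t(Y_t)$ read in an orthonormal frame that is parallel along $Y$.

**Lemma 6.** *Under Assumption 1, on the grid (3),*

$$\int_\delta^T\mathbb E\|S_t\|^2dt\le2\mathcal H,\qquad\sum_{j=1}^N\int_{t_{j-1}}^{t_j}\mathbb E\|S_t-S_{t_j}\|^2dt\le20\,\xi\mathcal H .$$

The first inequality controls the depth of Algorithm 1, and the second controls its error.

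## 5 Conclusion

Under the assumptions of Xu et al. (2026), sampling at fixed accuracy has linear depth and cubic work in the dimension, and their horizon is optimal up to logarithmic factors. Improving any of these rates requires stronger assumptions. Three questions remain.

- *Very accurate scores.* The depth is still $\widetilde\Theta(d)$, but our bounds only place the work between $d$ and $d^3/\lambda$.
- *Exact scores.* Both lower bounds use the freedom to make small errors, so neither covers a sampler that is promised exact scores.
- *Symmetric geometries.* Our manifolds are far from homogeneous. It would be interesting to know whether the cubic rate occurs on locally symmetric spaces.

## A Preliminaries

We use two classical estimates for a positive solution of $\partial_tu=\frac12\Delta u$ on a compact manifold with $\mathrm{Ric}\ge-\kappa$. The Harnack inequality of Li and Yau (1986) gives

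$$u_s(x)\le u_{2s}(x')\exp\big(Cd(1+\kappa s)+C\rho(x,x')^2/s\big).$$

If $u\le A$ on $[0,s]$, then Hamilton (1993, Theorem 1.1) gives

$$\|\nabla\log u_s\|^2\le2(s^{-1}+\kappa)\log(A/u_s).$$

**Lemma 7 (Heat kernel).** *Under Assumption 1, for $0<t\le1$,*

$$\log\sup H_t\le Cd\log(dK/t),\qquad\|\nabla_x\log H_t(x,x')\|\le(dK)^C/t .$$

*Proof.* Let $s=t/(dK)^2$. By Günther's volume comparison, balls of radius $\sqrt s\le1/K$ have volume at least $(s/d)^{d/2}$. Integrating the Harnack inequality over such a ball gives $H_s\le e^{Cd}(d/s)^{d/2}$. Since $\sup H_t$ is nonincreasing in $t$, the first bound follows.

Let $A=e\sup H_{t/2}$ and $f=\sqrt{\log(A/H_t(\cdot,x'))}$. Hamilton's estimate, started at time $t/2$, gives $\|\nabla f\|\le C\sqrt{t^{-1}+\kappa}$. At some point $H_t\ge1$, so $f\le\sqrt{\log A}+CK\sqrt{t^{-1}+\kappa}$ everywhere. The second bound follows from $\|\nabla\log H_t\|=2f\|\nabla f\|$. ∎

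For any data, therefore, $\|\nabla\log p_t\|\le(dK)^C/\min\{t,1\}$. Write $G=(dK)^C/\delta$ for this bound at $t=\delta$. For any signed measure $\nu$,

$$\|\nabla P_\delta\nu\|\le G\,P_\delta|\nu|. \tag{9}$$

On the manifold of Lemma 1, we have $G\le e^{C\ell}$ and $\mathcal H\le Cd\ell$.

**Lemma 8 (Large times).** *On the manifold of Lemma 1, suppose $\hat s_t=0$ for $t>T_1$ and $\mathrm{err}(t)\le\varepsilon_{\mathsf{score}}^2/(2T_1)$ for $\delta\le t\le T_1$. Then (B1) holds.*

*Proof.* For $t>T_1$, (9) and the spectral gap give

$$\mathrm{err}(t)\le G\int\|\nabla p_t\|\,d\mu\le G^2\|p_{t-\delta}-1\|_{L_1}\le G^2e^{\mathcal H/2}e^{-\lambda(t-2\delta)/2}.$$

Since $\lambda T_1=d\ell^2$, we may take $e(t)=\frac{\varepsilon_{\mathsf{score}}^2}{2T_1}\min\{1,e^{-\lambda(t-T_1)/2}\}$. ∎

**Lemma 9 (Lattice).** *A lattice as in Step I exists.*

*Proof.* Start with $\Lambda_0=\mathbb Z^L$. Let $\Lambda_{s+1}$ be maximal among the lattices between $\Lambda_s$ and $\frac12\Lambda_s$ with minimum distance at least $1$. Every $x\in\frac12\Lambda_s$ is within distance $1$ of $\Lambda_{s+1}$, since otherwise $\Lambda_{s+1}\cup(x+\Lambda_{s+1})$ would be a larger such lattice.

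The covering radii therefore satisfy $\rho_{s+1}\le1+\rho_s/2$, with $\rho_0=\sqrt L/2$. Take $s=\lceil\log_2\sqrt L\rceil$, $\Lambda=\Lambda_s$ and $q=2^s$. ∎

Put $w_1=1/(100n)$ and $w_2=\ell^2/n$.

**Lemma 10 (Circle diffusion).**

*(i) We have $\pi_k(|x|>1/4)\le e^{-ck}$ and $\operatorname{Var}_{\pi_k}f\le(C/k)\int f'^2\,d\pi_k$.*

*(ii) Started at $|x|\le a\le1/2$, the diffusion stays in $\{|x|<a+1/4\}$ up to time $3T_1$, except with negligible probability.*

*(iii) Started at $|x|\le1/2$, its law at any time $s\ge w_1$ is negligibly far from $\pi_k$ in TV.*

*Proof.* (i) The tail bound follows by comparing the density with its values on $[-1/8,1/8]$. For $0\le x\le x'\le\pi$,

$$\cos x-\cos x'\ge2\sin^2\frac{x'-x}2\ge\frac{2(x'-x)^2}{\pi^2}.$$

Hence $\pi_k([x,\pi])$ is at most $Ck^{-1/2}$ times the density at $x$. If $f(0)=0$, integration by parts gives $\int_0^\pi f^2d\pi_k\le Ck^{-1/2}\int_0^\pi|ff'|\,d\pi_k$. Apply Cauchy–Schwarz, and argue in the same way on $[-\pi,0]$.

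(ii) The generator maps $f=e^{k(1-\cos x)/2}$ to $(\frac k4\cos x-\frac{k^2}8\sin^2x)f$. On $[-1,1]$ this is positive only where $\sin^2x\le2/k$, and there $f\le e$. It is thus at most $k$ on $[-1,1]$. Dynkin's formula bounds the exit probability by

$$\frac{f(a)+3kT_1}{f(a+1/4)}\le(1+3kT_1)e^{-ck}.$$

(iii) Run an independent stationary copy until the two meet. By (i) and (ii), both stay in $[-1,1]$ up to time $w_1$, except with negligible probability. While they do, their distance $D$ satisfies $dD\le-\frac k4D\,ds+\sqrt2\,dW$.

So before they meet, $0<e^{ks/4}D_s\le2+N_s$, where $N$ is a martingale with quadratic variation $\frac4k(e^{ks/2}-1)$. By the reflection principle, $N$ stays above $-2$ until time $w_1$ with probability at most $C\sqrt k\,e^{-kw_1/4}$. This is negligible because $kw_1\ge c\ell^2$. The distance to stationarity cannot increase afterwards. ∎

**Lemma 11 (Sphere).** *The set $\mathrm{Cap}(\eta)$ has normalized measure at most $4^{-n}$. Brownian motion $\Xi$ started at $\eta$ stays in it up to time $2w_1$, except with negligible probability. At times $s\ge w_2$, its law is negligibly far from uniform.*

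*Proof.* A cap of angular radius $\vartheta\le\pi/2$ has measure at most $\sin^n\vartheta$, and $\sqrt{1-0.98^2}<1/4$.

By Itô's formula, $\langle\Xi_s,\eta\rangle\ge1-ns/2+N_s$ for a martingale $N$ with $\langle N\rangle_s\le s$. The probability that $N$ reaches $-0.01$ by time $2w_1$ is at most $e^{-n/400}$. This proves the second claim.

The reverse Poincaré inequality (Bakry et al., 2014, Theorem 4.7.2) gives, on $\mathbb S^n$,

$$\|\nabla P_sf\|^2\le\frac{n-1}{e^{(n-1)s}-1}\|f\|_\infty^2 .$$

Since the diameter is $\pi$, the last claim follows. ∎

**Lemma 12 (Dyadic averages).** *Let $\bar W_J$ be the average of $J$ independent copies of $W\ge0$. For every $\beta>0$,*

$$\sum_{J\in\{2,4,8,\dots\}}\mathbb P\big(|\bar W_J-\mathbb E[W\mathbf 1_{W\le J\beta}]|>\beta\big)\le\frac{4\,\mathbb EW}\beta .$$

*Proof.* By a union bound and Chebyshev's inequality, the term with index $J$ is at most

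$$J\,\mathbb P(W>J\beta)+\frac{\mathbb E[W^2\mathbf 1_{W\le J\beta}]}{J\beta^2}.$$

Sum inside the expectation, using $\sum_{J<W/\beta}J\le2W/\beta$ and $\sum_{J\ge W/\beta}J^{-1}\le2\beta/W$ over powers of two. ∎

## B Geometry of the hard manifold

We prove Lemma 1.

**Step I. Volume.** The volume equals

$$|\mathbb S^n|\,|\mathbb R^L/\Lambda|\,|\mathbb S^m|\,e^{4k}\int R^2e^{k(\cos r+\cos\varphi-2)}\,dr\,d\varphi .$$

The integral lies between $c/k$ and $CR_0^2$. The logarithms of the first two factors are $O(n\log d)=O(m/\ell)$. By Stirling's formula, uniformly in $\gamma$,

$$\frac1m\log\mu(\mathcal M)=4\gamma-\frac12\log\frac m{2\pi e}+o(1).$$

This is negative at $\gamma=1$ and positive at $\gamma=\log d$. By continuity, some $\gamma$ gives unit volume, and for this value $e^{8\gamma}\le m$. Since $\log(R^{n-1}\prod_ia_i)\le Cn\ell=o(m)$, we obtain

$$1/2\le b\le\sqrt m .$$

**Step II. Diameter.** From any point, move $r$ to $\pi$, where $R=a_i=1$. Then move $\varphi$ to $\pi$, where also $b=1$. This costs at most $2\pi$. The fiber over $(\pi,\pi)$ has diameter at most $2\pi+3$, so $\operatorname{Diam}(\mathcal M)\le6\pi+3<22$.

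**Step III. Curvature and injectivity radius.** Center coordinates at a point $x_0$. Use $r,\varphi,v$ and stereographic coordinates on the two spheres. Multiply each coordinate by $\ell$ times its warping factor at $x_0$. All warping factors are at least $1/2$, and $\Lambda$ has minimum distance at least $1$. We therefore obtain a chart on the Euclidean unit ball.

In this chart, $\ell^2g$ is diagonal and equals the identity at the origin. The logarithm of each diagonal entry has derivatives of orders one to four bounded by $C$ in operator norm, for the following reasons.

- For $R$ and for $e^{\gamma(2+\cos r+\cos\varphi)}$, use $\log R_0\le2\ell$ and $\gamma\le\ell$.
- The chart meets the support of $\log a_i$ only if $x_0$ lies in the slow zone. There $\varphi$ is rescaled by $\ell R_0\ge\ell L$, which compensates for the derivatives of $\psi_i$.
- The rest of $\log b$ is a combination of $\log R$ and the $\log a_i$ with total weight at most one.
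- The stereographic factors have the form $(1+|x|^2/4a^2)^{-2}$ with $a\ge1$.

View the Christoffel symbols as a bilinear map. This map, $\mathrm{Rm}$, $\nabla\mathrm{Rm}$ and $\nabla^2\mathrm{Rm}$ are sums of boundedly many compositions of the metric, its inverse and its first four derivatives. No traces occur, so their operator norms are bounded independently of $d$. Scaling back gives $\|\nabla^j\mathrm{Rm}\|\le C\ell^{2+j}$ for $j\le2$.

Unit-speed geodesics have bounded acceleration in the chart, so every closed geodesic of $g$ has length at least $c/\ell$. By Klingenberg's lemma, the injectivity radius is at least the smaller of $\pi\|\mathrm{Rm}\|_\infty^{-1/2}$ and half the shortest such length. It is therefore at least $c/\ell$.

**Step IV. Spectral gap.** Let $\Pi=\pi_k\otimes\pi_k\otimes\mathrm{Unif}(\mathbb S^n)$. The $(r,\varphi,y)$-marginal of $\mu$ is proportional to $R^2\Pi$. Since $\int(R^2-1)\,d\Pi\le R_0^2e^{-ck}$, this marginal is negligibly far from $\Pi$.

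Averaging over $z$ or over $v$ commutes with $\Delta$. It is thus enough to treat three classes of functions.

*Functions of $(r,\varphi,y)$.* Normalize $\int f\,d\Pi=0$, and put $\mathcal E=\int(f_r^2+f_\varphi^2+\|\nabla_yf\|^2)\,d\Pi$. The sphere has spectral gap $n$. By Lemma 10(i) and tensorization, $\int f^2d\Pi\le\mathcal E/n$. Integration by parts in $\varphi$ gives

$$k\int f^2\sin^2\varphi\,d\Pi=\int(2ff_\varphi\sin\varphi+f^2\cos\varphi)\,d\Pi\le\frac k2\int f^2\sin^2\varphi\,d\Pi+\frac{2\mathcal E}k+\frac{\mathcal E}n .$$

Hence $\int f^2\sin^2\varphi\,d\Pi\le6\mathcal E/(kn)$. Since $R^2\le1+2R_0^2\sin^2\varphi$,

$$\int f^2R^2d\Pi\le\frac{1+48T_0}n\,\mathcal E\le\frac{\mathcal E}{5\lambda}\le\frac1{5\lambda}\int\|\nabla f\|_g^2R^2d\Pi .$$

So $\operatorname{Var}_\mu f\le(5\lambda)^{-1}\int\|\nabla f\|^2d\mu$ for this class.

*Functions independent of $z$ with zero mean in $v$.* The set $O=\{|\varphi|\le\pi/4\}$ has measure at least $1/2$, and all $a_i$ equal $1$ on it. For each fixed $v$, with integrals over the other variables,

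$$\int f^2\le5\operatorname{Var}f+4\int_Of^2 .$$

Average this over $v$. Bound the first term by the previous case. Bound the second by the Poincaré inequality on $\mathbb R^L/\Lambda$, whose gap is at least $4\pi^2$ because $\Lambda\supseteq\mathbb Z^L$. The two bounds use orthogonal components of the gradient, so $\int f^2d\mu\le\lambda^{-1}\int\|\nabla f\|^2d\mu$.

*Functions with zero mean in $z$.* Their Rayleigh quotient is at least $m/\max b^2\ge1$.

Together these give $\lambda_1\ge\lambda$. ∎

## C Brownian motion in the slow zone

We prove Lemma 2. Let $W$ be the Brownian motion driving $\Phi$, and divide $[0,20/k]$ into $80L$ intervals of length $\omega/k$. The oscillation of $W$ is at most $\omega/10$ on all of them, except with probability $160Le^{-k\omega/800}$. This is negligible because $k\omega\ge c\ell^4$. On this event,

$$|W_s-W_{s'}|\le\frac\omega5+\frac k{10}|s-s'|,\qquad s,s'\le20/k .$$

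On $[1/2,2\pi/3]$, the drift of $\Phi$ lies in $[-k/2,-k/5]$. So (6) holds until $\Phi$ leaves this interval or time $20/k$ is reached. The left inequality rules out an exit at the top and forces an exit at $1/2$ by time $11/k$. Thus $\mathbb P(\mathcal G_0^c)$ is negligible. By Lemma 10(ii), so is $\mathbb P(\mathcal G^c)$.

By the right inequality in (6), $\Phi$ needs time at least $0.8/k$ to reach $\pi/3$. Until then $R=R_0$, so $\sigma\ge0.8R_0^2/k>3T_0$.

Claim (a) holds because $R=1$ for $|\varphi|<3/4$. Next, the levels $\varphi_0,\dots,\varphi_{L+2}$ lie in $(\pi/3,\pi/2]$, so on $\mathcal G$ they are visited only before time $\sigma$. Claim (b) now follows from the left inequality in (6). For (c), the right inequality shows that $\Phi$ needs time at least $\omega/k$ to cross $[\varphi_j,\varphi_{j-1}]$. For Brownian motion on $\mathcal M$, this is time at least $R_0^2\omega/k=T_0/L$. ∎

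## D Score error for point masses

We prove Lemma 3. Let $X$ be Brownian motion started from $p_0^\theta$, and condition on the path of $(r,\varphi,y,z)$. By (5), $v(t)$ is then the image in $\mathbb R^L/\Lambda$ of a vector of independent Gaussians with means $\theta_i$ and variances

$$A_i(t)=\int_0^ta_i(r(s),\varphi(s))^{-2}ds .$$

Fix $\delta\le t\le T_1$.

**Step I. Later coordinates are frozen.** Suppose $\mathcal G$ holds and $X_t$ has stage $j\le L-2$. By Lemma 2(b), $\varphi$ stayed in $(\varphi_{j+2},\varphi_{-1})$ during $[0,t]$. Hence for $i\ge j+2$,

$$A_i(t)\le T_1e^{-20\ell}\le e^{-18\ell}.$$

Since $q\le e^\ell$, the matching test in (7) fails with negligible probability under $p_t^\theta$. Its failures contribute at most $G^2$ times this probability to $\mathrm{err}(t)$, which is negligible.

By Lemma 2(c), on $\mathcal G$ the coordinate $\varphi$ has not reached $\varphi_1$ by time $\delta$. The same argument shows that $X_\delta$ matches $\theta_1$ except with negligible probability.

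**Step II. Earlier coordinates are mixed.** Suppose $\mathcal G$ holds and $X_t$ has stage $j\ge3$. By Lemma 2(c), we have $t\ge T_0/L$, and $\varphi<\varphi_{j-1}$ during $(t-T_0/L,t]$. In that period $a_i=1$ for all $i\le j-2$. Therefore

$$A_i(t-\delta)\ge T_0/L-1\ge c\ell^2\qquad\text{for all }i\le j-2. \tag{10}$$

Let $\nu$ be the law of $X_{t-\delta}$, and let $\bar\nu$ be its average over $\theta_1,\dots,\theta_{j-2}$. A Gaussian of variance $A\ge1$, reduced modulo one, is within $Ce^{-2\pi^2A}$ of uniform in TV. Condition on the path of $(r,\varphi,y,z)$ up to time $t-\delta$. Since $\mathbb Z^L\subseteq\Lambda$, whenever (10) holds the conditional laws of $v$ under $\nu$ and $\bar\nu$ are negligibly far apart.

Let $O_j$ be the set of points of stage $j$. The function $P_\delta\mathbf 1_{O_j}$ depends only on $(r,\varphi)$. By the Markov property,

$$\int_{O_j}P_\delta|\nu-\bar\nu|\,d\mu=\int P_\delta\mathbf 1_{O_j}\,d|\nu-\bar\nu|\le2\,\mathbb P\big(X_t\in O_j,\ (10)\text{ fails}\big)+\text{negligible}. \tag{11}$$

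The probability on the right is at most $\mathbb P(\mathcal G^c)$. So the left side of (11) is negligible.

**Step III. From densities to scores.** Write $p=p_t^\theta=P_\delta\nu$ and $\bar p=\bar p_t^{\,j}=P_\delta\bar\nu$. Both scores are bounded by $G$. By (9),

$$p\,\|\nabla\log p-\nabla\log\bar p\|^2\le2G\big(\|\nabla(p-\bar p)\|+G|p-\bar p|\big)\le4G^2P_\delta|\nu-\bar\nu| .$$

Integrate over $O_j$, apply (11), and sum over $j$. Together with Step I, this shows that $\mathrm{err}(t)$ is negligible. Lemma 8 gives (B1).

Finally, $\hat s_t^\theta$ vanishes for $t>T_1=d\ell^2$ and is bounded by $(dK)^C/\min\{t,1\}$ before that. Hence $\|\hat s_t^\theta\|\le(dK)^CT_1/t$, which gives (B2). ∎

## E Score error for codebooks

### E.1 Proof of Lemma 4

Let $S$ be uniform on $[T_0,2T_0]$ and independent of everything else. Then $u_t^\eta$ is the density of the particle at time $t+S$. Define its *age* as $A=t+S-\sigma$. Let $H^{\mathbb S}$ be the heat kernel of $\mathbb S^n$ with respect to the uniform law, and set

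$$M_t=\mathbb P(\mathcal G_0,\ A>w_2),\qquad F_t(\eta,y)=\mathbb E\big[\mathbf 1_{\mathcal G_0}\mathbf 1_{\{w_1<A\le w_2\}}H^{\mathbb S}_{\tau+A}(\eta,y)\big].$$

Since $S$ has density $1/T_0$ and is independent of $\sigma$, we have $\mathbb E_\eta F_t\le w_2/T_0$. If $t\le T_0$, then $A<0$ on $\mathcal G_0$, so $M_t$ and $F_t$ vanish.

By Lemmas 2 and 11, except with negligible probability, $\mathcal G$ holds and $\Xi$ stays in $\mathrm{Cap}(\eta)$ up to time $2w_1$. On this event there are two cases.

- If $A\le w_1$, then $s(t+S)\le\tau+w_1\le2w_1$, so $y\in\mathrm{Cap}(\eta)$.
- If $A>w_1$, then $(r,\varphi,y)=\Upsilon:=(\bar r_{t+S},\Phi_{\tau+A},\Xi_{\tau+A})$.

Outside the cap, the law of $(r,\varphi,y)$ is therefore negligibly far from the measure $\mathbb P(\mathcal G_0,\ A>w_1,\ \Upsilon\in\cdot\,)$.

Condition on $S$ and on $\Phi$ up to time $\tau$. These determine $\mathcal G_0$, $\tau$ and $A$, and the three components of $\Upsilon$ are then independent. When $A>w_1$, the first two are negligibly far from $\pi_k$, by Lemma 10(iii). The third has density $H^{\mathbb S}_{\tau+A}(\eta,\cdot)$. When $A>w_2$, this density is negligibly far from $1$ in $L_1$.

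By Appendix B, $\Pi$ is negligibly far from the corresponding marginal of $\mu$. The pair $(v,z)$ stays uniform and independent of the other coordinates. The lemma follows. ∎

### E.2 Proof of Lemma 5

The bound on $p_\delta(U_{\mathcal C})$ follows from Lemma 4, because $\delta\le T_0$. Condition (B2) is immediate from (8).

**Step I. Energy in a band of values.** Fix $\delta\le t\le T_1$, and write $u=u_t^{\mathcal C}$ and $a=M_t+\bar F_{t,J}\le2$. Since

$$\Delta u_t^\eta=\frac2{T_0}\big(h^\eta_{t+2T_0}-h^\eta_{t+T_0}\big),$$

we have $\|\Delta u\|_{L_1}\le4/T_0$. Let $\Psi$ be the function $u-a$ clipped to $[-2\beta,2\beta]$. Integration by parts gives

$$\int_{\{|u-a|\le2\beta\}}\|\nabla u\|^2d\mu=-\int\Psi\,\Delta u\,d\mu\le\frac{8\beta}{T_0}.$$

We have $p_t\|\nabla\log p_t\|^2\le2\alpha^2\|\nabla u\|^2$, because $p_t\ge1/2$. So this band contributes at most

$$\frac{16\alpha^2\beta}{T_0}=\frac{\varepsilon_{\mathsf{score}}^2}{4T_1}$$

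to $\mathrm{err}(t)$.

**Step II. The rest of the invisible set.** Let $\zeta=u-M_t-F_t^{\mathcal C}$. Averaging Lemma 4 over the codewords shows that $\int_{U_{\mathcal C}^c}|\zeta|\,d\mu$ is negligible.

Consider a point outside $V_t$ with $|u-a|>2\beta$. There $|\zeta|>\beta$, and

$$p_t\le1+u\le4+|\zeta|\le5|\zeta|/\beta .$$

Such points contribute at most $5G^2\beta^{-1}\int_{U_{\mathcal C}^c}|\zeta|\,d\mu$ to $\mathrm{err}(t)$, which is negligible. The estimate is exact on $V_t$. Hence $\mathrm{err}(t)\le\varepsilon_{\mathsf{score}}^2/(2T_1)$, and Lemma 8 gives (B1).

**Step III. The visible set is hard to hit.** By Lemma 11, a fixed point lies in $U_{\mathcal C}$ with probability at most $2^n4^{-n}=2^{-n}$. For $t\le T_0$ we have $V_t=U_{\mathcal C}$, which proves the last claim.

For general $t\le T_1$, apply Lemma 12 to $W=F_t(\eta,y)$. Since $J$ is uniform on $n$ values,

$$\mathbb P_{\mathcal C}(x\in V_t)\le2^{-n}+\frac{4\ell^2}{n^2T_0\beta}=2^{-n}+\frac{256\,\alpha^2\ell^2T_1}{n^2T_0^2\,\varepsilon_{\mathsf{score}}^2}\le C\,\frac{\varepsilon^2}{\varepsilon_{\mathsf{score}}^2}\cdot\frac{\lambda\ell^{12}}{d^3}.\qquad∎$$

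## F Discretization error

We prove Lemma 6. Let $I(t)=\mathbb E\|S_t\|^2$ and $D(t)=\mathbb E\|\nabla^2\log p_t(Y_t)\|_{\mathrm F}^2$. De Bruijn's identity $\frac d{dt}\mathsf{KL}(p_t\|\mu)=-I(t)/2$ gives

$$\int_{\delta/2}^\infty I(t)\,dt\le2\,\mathsf{KL}(p_{\delta/2}\|\mu)\le2\mathcal H .$$

This proves the first claim.

In reverse time $s=T-t$, Itô's formula and Bochner's identity give

$$dS=\tfrac12\mathrm{Ric}\,S\,ds+\nabla^2\log p_t\,dW_s ,$$

where the tensors are read in the parallel frame. This is the computation in Appendix D of Xu et al. (2026). It yields $-I'=D+\mathbb E\,\mathrm{Ric}(S,S)$, and hence $D\le-I'+\kappa I$.

Since $\kappa(t_j-t_{j-1})\le1$, Itô's isometry gives, for $t\in[t_{j-1},t_j]$,

$$\mathbb E\|S_t-S_{t_j}\|^2\le\int_{t_{j-1}}^{t_j}(2D+\kappa I).$$

Put $f(t)=\min\{t-\delta/2,\kappa^{-1}\}$. On $[t_{j-1},t_j]$ we have $t_j-t_{j-1}\le2\xi f$. The sum in Lemma 6 is thus at most $2\xi\int_{\delta/2}^Tf\,(2D+\kappa I)$. Integration by parts gives

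$$\int_{\delta/2}^TfD\le\int_{\delta/2}^T(f'+\kappa f)\,I\le4\mathcal H .$$

Also $\int_{\delta/2}^T\kappa fI\le2\mathcal H$. The sum is therefore at most $20\,\xi\mathcal H$. ∎

## G Proof of main results

**Proof of Theorem 1.** Use the manifold of Lemma 1 and the inputs of Lemma 3, with $\theta$ uniform on $[0,1)^L$. The sampler uses at most $d/(8\ell^4)\le L/4$ rounds. Put $L_s=L-3s$, which stays at least $1$ throughout.

Define a *masked run* with the same internal randomness as the real run. In round $s+1$, queries of stage at most $L_s-2$ receive the reply zero, and all other queries are answered by (7). The latter replies involve only the $\theta_i$ with $i\ge L_s-2$. By induction, the masked transcript after $s$ rounds depends only on the internal randomness and the $\theta_i$ with $i>L_s$.

The masked queries of round $s+1$ are therefore independent of $\theta_{L_s}$. Each of them matches it with probability $2e^{-3\ell}$. If none does, then (7) also returns zero on all queries of stage at most $L_s-2$. Hence the masked and real runs coincide except with probability at most $2Le^{\ell}e^{-3\ell}\le2e^{-\ell}$.

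The masked output is independent of $\theta_1$. So the real output matches $\theta_1$ with probability at most $4e^{-\ell}$ on average over $\theta$, and therefore for some fixed $\theta$. By Lemma 3, a sample from $p_\delta^\theta$ matches $\theta_1$ except with negligible probability. The TV error is at least $0.99$. ∎

**Proof of Theorem 2.** Use the manifold of Lemma 1. With the same internal randomness, run the sampler on the uniform input, whose score is zero, and on the random input (8). The first run is independent of $\mathcal C$, so its output lies in $U_{\mathcal C}$ with probability at most $2^{-n}\le\varepsilon/2$.

The input (8) is admissible and has smooth density at least $1/2$. By correctness and Lemma 5, the second output lies in $U_{\mathcal C}$ with probability at least $5\varepsilon/2$. The two runs therefore differ with probability at least $2\varepsilon$.

They can differ only if the first run makes a query $(t,x)$ with $x\in V_t$. Conditioning on the first run and taking a union bound gives

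$$2\varepsilon\le Q\,\sup_{t,x}\mathbb P_{\mathcal C}(x\in V_t),$$

where the supremum is over the queries the sampler may make. Lemma 5 gives the first claim. If all queried times are at most $d/(500\lambda\ell^2)\le T_0$, it gives $Q\ge2\varepsilon\,2^n\ge\varepsilon\,2^{d/\ell^2}$. ∎

**Proof of Theorem 3.** We may assume $\varepsilon_{\mathsf{score}}\le1$. Let $\mathbb P$ be the path law of the true reverse process. Let $\mathbb Q$ be the law of the process started from $\mu$ with the frozen drift, and let $\mathbb Q'$ be the same law without switching the drift off.

*Accuracy.* The choice of $T$ gives $\mathsf{KL}(p_T\|\mu)\le e^{\mathcal H-\lambda(T-\delta)}\le\varepsilon^2/4$. In the parallel frame, the drift of $\mathbb Q'$ on $(t_{j-1},t_j]$ is a constant vector $\hat S_j$. Girsanov's theorem, Lemma 6 and (1) give

$$\mathsf{KL}(\mathbb P\|\mathbb Q')\le\frac{\varepsilon^2}4+\frac12\sum_j\int_{t_{j-1}}^{t_j}\mathbb E\|S_t-\hat S_j\|^2dt\le\frac{\varepsilon^2}2+\varepsilon_{\mathsf{score}}^2 .$$

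By Pinsker's inequality, $\mathsf{TV}(\mathbb P,\mathbb Q')\le\varepsilon/2+\varepsilon_{\mathsf{score}}$.

The same estimates show that $\sum_j(t_j-t_{j-1})\|\hat S_j\|^2$ has mean at most $3(2\mathcal H+2)\le12\mathcal H$ under $\mathbb P$. It reaches $E$ with $\mathbb P$-probability at most $\varepsilon/2$. Off this event, the measures $\mathbb Q$ and $\mathbb Q'$ agree. Hence $\mathsf{TV}(\mathbb P,\mathbb Q)\le\varepsilon+\varepsilon_{\mathsf{score}}$.

*Exactness.* Under the proposal, the stopped density $Z$ is a martingale with values in $[1/2,2]$. By optional stopping, each proposal is accepted with probability exactly $1/2$. An accepted piece has the conditional law prescribed by $\mathbb Q$ up to its stopping time. So Algorithm 1 samples from $\mathbb Q$, provided it terminates.

*Cost.* Write $\hat S$ for the frozen drift. Under $\mathbb Q$, the process $1/Z$ is a martingale within each piece, and its quadratic variation grows at rate at most $4\|\hat S\|^2$. If the piece is cut, then $|1/Z_{\rm end}-1|\ge1/2$. Conditionally on the past, therefore,

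$$\mathbb Q(\text{the piece is cut})\le16\,\mathbb E_{\mathbb Q}\int_{\text{piece}}\|\hat S\|^2dt .$$

These integrals sum to at most $E$, so the expected number of cut pieces is at most $16E$. There are at most $N/B+1\le E+1$ uncut pieces. The algorithm thus terminates after at most $34E+3$ rounds in expectation, and it makes $O(BE)=O(N+E)$ queries in expectation. Finally, (3) gives

$$N\le C\xi^{-1}\big(\kappa T+\log(1/\delta)\big)=\widetilde O\Big(\frac{Kd^3}{\lambda\varepsilon^2}\Big).\qquad∎$$
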